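# Existence of Nonnegative Subinverses With Application to Regular Splittings

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A subinverse of a real square matrix $A$ is a matrix $B$ with $BA\le I$ and $AB\le I$. We determine the matrices that have a nonsingular nonnegative subinverse, or equivalently a (two-sided) weak regular splitting, and so settle a question left open by Ortega and Rheinboldt. The condition is a sub- and supersolution principle for $A$ and $A^T$, and for rational $A$ it can be tested in polynomial time. We then ask whether these matrices also have a regular splitting in the sense of Varga. The nonsingular ones always do, with a remainder of rank at most one. The singular ones need not, and the question is NP-complete already for triangular matrices of nullity one with entries $0,\pm1$. If the weak regular splitting has a power-bounded iteration matrix, a regular splitting exists when the nullity is at most one, and its existence is decidable in polynomial time for each fixed nullity. With unrestricted nullity this case too is NP-complete, even for symmetric positive semidefinite matrices with zero row sums.

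## 1. Introduction

Ortega and Rheinboldt [8] based their theory of monotone iterations on nonnegative subinverses. In its stationary form, their main theorem concerns a continuous mapping $F$, points $x_0\le y_0$, and a matrix $A$ for which

$$Fx_0\le 0\le Fy_0,\qquad Fy-Fx\le A(y-x)\quad\text{for } x_0\le x\le y\le y_0. \tag{1.1}$$

It produces a zero of $F$ in $[x_0,y_0]$ provided that $A$ has a nonsingular nonnegative subinverse. The question of which matrices have one is left open in Section 2 of [8], and again in Section 6.

Such subinverses correspond to weak regular splittings, which were introduced in the same paper to generalize the regular splittings of Varga [14]. An example of Elkin in [8] shows that a particular weak regular splitting need not be regular, but the matrix of that example has other splittings which are. Here we answer the existence question and then take up one that does not seem to have been raised: does the weaker notion allow any more *matrices* to be split? For nonsingular matrices it does not. For matrices of nullity one it does, and there the larger class can be recognized in polynomial time, while recognition of Varga's class is NP-complete.

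The closest earlier result is that a splitting of either kind with spectral radius $\rho(M^{-1}N)<1$ exists exactly when $A=M-N$ has a nonnegative inverse [8], [14]. The later work known to us studies the properties of given splittings. It includes comparison theorems (Alefeld and Volkmann [1], Woźnicki [16]) and convergence theory for singular systems (Neumann and Plemmons [6], Schneider [10], Song [12]). Poljak and Rohn [9] and Vlassis [15] have proved NP-hardness for problems on intervals and polytopes of matrices, but our reductions are of a different kind. Our existence proof borrows the Riesz decomposition of superharmonic functions from the theory of Markov chains (see e.g., [5]) and uses it in reverse, to construct an iteration matrix from the supersolutions.

We are concerned with existence only. The subinverses we construct are in general full matrices, and we make no claim for their efficiency. Statements about complexity refer to rational matrices in binary notation.

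Section 2 treats one-sided subinverses and gives a converse to the existence theorem of [8]. In Section 3 we characterize the matrices with a weak regular splitting and settle the nonsingular case. Section 4 contains the NP-completeness theorem. In Section 5 we turn to splittings with power-bounded iteration matrices, and in Section 6 we apply these results to semidefinite matrices.

## 2. Left Subinverses and Supersolutions

Throughout, $A$ is a real $n\times n$ matrix and inequalities are componentwise. We write $x>0$ if all components of $x$ are positive, $x\wedge y$ for the componentwise minimum, and $\operatorname{supp}x$ for the set of indices of nonzero components. The unit vectors are $e_i$, and $e$ is their sum. Subvectors and submatrices are denoted by $u_J$ and $A[S,T]$. A *partial permutation matrix* is a matrix of zeros and ones, possibly zero, with at most one 1 in each row and column.

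**Definition 2.1:** $B$ is a *left subinverse* of $A$ if $BA\le I$, a *right subinverse* if $AB\le I$, and a *subinverse* if it is both. A splitting $A=M-N$, with $M$ nonsingular and $M^{-1}\ge0$, is *regular* if $N\ge0$, and *weak regular* if $M^{-1}N\ge0$ and $NM^{-1}\ge0$.

Thus the splitting is weak regular precisely when $M^{-1}$ is a subinverse [8, Lemma 2.1]. Many later authors require only $M^{-1}N\ge0$. This corresponds to left subinverses, which we consider first.

Let
$$K=\{u\in R^n\mid u\ge0,\ Au\ge0\}$$
be the cone of nonnegative supersolutions. Since $K$ is closed under addition, it contains a vector $u^*$ such that
$$U=\operatorname{supp}u^*,\qquad V=\operatorname{supp}Au^*$$
contain the supports of $u$ and $Au$, respectively, for every $u\in K$.

**Lemma 2.1:** There is a $y\ge0$ with $A^Ty\le0$ such that $y_i>0$ exactly for $i\notin V$, and $(A^Ty)_j<0$ exactly for $j\notin U$.

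**Proof:** Tucker's theorem [13] states that there are $u\in K$ and $y\ge0$ with $A^Ty\le0$, $y+Au>0$, and $u-A^Ty>0$. This gives the strict inequalities outside $V$ and $U$. Since $0\le y^TAu^*\le0$, the vector $y$ vanishes on $V$ and $A^Ty$ vanishes on $U$.

**Definition 2.2:** A set $J\subset U$, possibly empty, is a *boundary set* for $A$ if
$$\Phi u=(u_J,(Au)_V)$$
maps $K$ one-to-one onto the nonnegative orthant of $R^J\times R^V$.

In other words, a nonnegative supersolution is determined by its values on $J$ and its residuals on $V$, and these may be any nonnegative numbers.

**Lemma 2.2:** Let $A$ have nullity $d$ and a boundary set $J$. Then there is a set $\hat J$ of $d$ indices such that $\hat J\cap U=J$ and the columns of $A$ outside $\hat J$ are linearly independent. Let $\hat J'$ be any set of $d$ indices such that the rows outside $\hat J'$ are linearly independent, and let $E$ be a partial permutation matrix with $d$ ones, located in the rows $\hat J'$ and the columns $\hat J$. Then $C=(A+E)^{-1}$ exists, and
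$$Ce_i\ge0,\quad ECe_i=0\quad(i\in V);\qquad CEe_j\ge0\quad(j\in U). \tag{2.1}$$

**Proof:** Suppose $Az=0$ and $\operatorname{supp}z\subset U\setminus J$. For small $\varepsilon>0$ the vector $u^*+\varepsilon z$ lies in $K$ and has the same image under $\Phi$ as $u^*$, so $z=0$. Hence the columns indexed by $U\setminus J$ are independent. Set
$$z^j=\Phi^{-1}(e_j,0)\quad(j\in J),\qquad g^i=\Phi^{-1}(0,e_i)\quad(i\in V).$$
Since $Az^j=0$, each column in $J$ depends on those in $U\setminus J$. We extend the latter to a basis of the column space consisting of columns of $A$, and take for $\hat J$ the unused indices.

If $(A+E)z=0$, then $Az$ vanishes outside $\hat J'$. The rows outside $\hat J'$ span the row space, so $Az=0$ and $Ez=0$. Then $z$ vanishes on $\hat J$, and hence $z=0$. Thus $C$ exists.

The vector $g^i$ vanishes on $\hat J$. Therefore $Eg^i=0$ and $Ce_i=g^i\ge0$. For $j\in J$ we have $(A+E)z^j=Ee_j$, that is, $CEe_j=z^j\ge0$. Finally, $Ee_j=0$ for $j\in U\setminus J$.

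**Theorem 2.1:** The following statements are equivalent.

(a) $A$ has a nonsingular nonnegative left subinverse.

(b) Whenever $x_0\le y_0\wedge y_0'$ and $Ax_0\le b\le (Ay_0)\wedge(Ay_0')$, the system $Az=b$ has a greatest solution in the interval $[x_0,\,y_0\wedge y_0']$.

(c) $A$ has a boundary set.

**Proof:** That (a) implies (b) is the argument of Kantorovich [4]. If $B$ is as in (a), the mapping $Tz=z-B(Az-b)$ is isotone, with $Tx_0\ge x_0$, $Ty_0\le y_0$, and $Ty_0'\le y_0'$. The iterates $T^k(y_0\wedge y_0')$ therefore decrease, and they stay above $x_0$ and above every solution in the interval. Their limit is a solution because $B$ is nonsingular.

Now assume (b). Let $Z$ be the space of null vectors of $A$ with support in $U$, and let $Z_+$ be the cone of its nonnegative elements. Given $u^1,u^2\in K$ and $t\ge0$, there is by (b) a greatest null vector in $[-tu^*,u^1\wedge u^2]$. It is nonnegative because the interval contains $0$. Hence it lies in $Z_+$ and does not depend on $t$; we call it $h(u^1,u^2)$. Every element of $Z$ lies above $-tu^*$ for large $t$, so
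$$z\in Z,\quad z\le u^1\wedge u^2\quad\text{imply}\quad z\le h(u^1,u^2). \tag{2.2}$$

In particular, each $z\in Z$ lies below $h(tu^*,tu^*)$ for large $t$, so that $Z=Z_+-Z_+$. By (2.2), any two elements of $Z_+$ have an infimum in $Z$, and by translation so do any two elements of $Z$. Yudin's theorem (see [2]) states that a finite dimensional vector lattice with a closed positive cone has a basis which generates that cone. Thus $Z_+$ is generated by a basis of $Z$.

Set $p=u^*-h(u^*,u^*)$. Then $p\in K$ and $Ap=Au^*$. If $z\in Z$ and $z\le p$, then (2.2), applied to $z+h(u^*,u^*)$, gives $z\le0$. Let $J_0=\{j\in U\mid p_j=0\}$. If $z\in Z$ is nonnegative on $J_0$, then $-\varepsilon z\le p$ for small $\varepsilon>0$, and so $z\ge0$. Hence the inequalities $z_j\ge0$, $j\in J_0$, define $Z_+$ within $Z$. Choosing one of them for each facet of $Z_+$, we obtain a set $J\subset J_0$ for which $z\mapsto z_J$ is an isomorphism of $Z$ onto $R^J$ carrying $Z_+$ onto the nonnegative orthant.

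For $i\in V$ and large $t$ we have $0\le e_i\le A(tp)$. By (b) there is a $g^i\in[0,tp]$ with $Ag^i=e_i$, and $g^i$ vanishes on $J$. Hence $\Phi$ maps $K$ onto the orthant. If two elements of $K$ have the same image, their difference lies in $Z$ and vanishes on $J$, so it is zero. This proves (c).

Finally, assume (c). Take $y$ and $C$ from Lemmas 2.1 and 2.2, and set $B=C+tey^T$. Then
$$I-BA=CE-te\,(A^Ty)^T .$$
By (2.1), the columns of $B$ in $V$ and those of $I-BA$ in $U$ are nonnegative. All other columns of both matrices are positive for large $t$. Since $\det B$ is an affine function of $t$ which is nonzero at $t=0$, statement (a) follows.

For a nonsingular matrix $A$ in (1.1), we find that a left subinverse is exactly what the existence theorem of [8] requires.

**Corollary 2.1:** Let $A$ be nonsingular. Then $A$ has a nonsingular nonnegative left subinverse if and only if, for all $x_0\le y_0$, every continuous $F:[x_0,y_0]\to R^n$ satisfying (1.1) has a zero.

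**Proof:** If $B$ is such a left subinverse, then $z\mapsto z-BFz$ is isotone and maps $[x_0,y_0]$ into itself. Its iterates from $y_0$ decrease to a zero of $F$. Conversely, for $i\in V$ and large $t$, the mapping $Fz=Az-e_i$ satisfies (1.1) on $[0,tu^*]$. Hence $A^{-1}e_i\ge0$ for all $i\in V$, and the empty set is a boundary set.

## 3. Existence of Weak Regular Splittings

Let $U'$ and $V'$ be the sets that belong to $A^T$ as $U$ and $V$ belong to $A$. We consider pairs of vectors with
$$x\ge0,\qquad y\ge0,\qquad v=-Ax\ge0,\qquad w=-A^Ty\ge0. \tag{3.1}$$
Lemma 2.1, applied to $A$ and $A^T$, yields such a pair for which the supports of $x,y,v,w$ are the complements of $V',V,U',U$, respectively. We call it a *Tucker pair*.

If $E$ is any matrix for which $C=(A+E)^{-1}$ exists, and $B=C+txy^T$, then
$$I-BA=CE+txw^T,\qquad I-AB=EC+tvy^T. \tag{3.2}$$
As before, $B$ is nonsingular for all but at most one $t$. The following theorem answers the question of [8].

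**Theorem 3.1:** The following statements are equivalent.

(a) $A$ has a nonsingular nonnegative subinverse, that is, a weak regular splitting.

(b) $A$ has a nonsingular nonnegative left subinverse and a possibly different nonsingular nonnegative right subinverse.

(c) Both $A$ and $A^T$ have boundary sets.

In that case there is a partial permutation matrix $E$, with as many ones as the nullity of $A$, such that for a Tucker pair $x,y$ and all large $t$
$$B=(A+E)^{-1}+txy^T \tag{3.3}$$
is a nonsingular nonnegative subinverse.

**Proof:** Clearly (a) implies (b), and (b) implies (c) by Theorem 2.1. Assume (c). Let $\hat J$ be the set which Lemma 2.2 provides for $A$, and $\hat J'$ the one it provides for $A^T$. Choose $E$ with its ones in the rows $\hat J'$ and the columns $\hat J$. The lemma then applies both to $A,E$ and to $A^T,E^T$. Besides (2.1), we therefore have
$$e_j^TC\ge0,\quad e_j^TCE=0\quad(j\in V');\qquad e_i^TEC\ge0\quad(i\in U').$$
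Consequently:

- a negative entry of $C$ has its row outside $V'$ and its column outside $V$;
- a negative entry of $CE$ has its row outside $V'$ and its column outside $U$;
- a negative entry of $EC$ has its row outside $U'$ and its column outside $V$.

These are precisely the positions at which $xy^T$, $xw^T$, and $vy^T$, respectively, are positive. By (3.2), the matrices $B$, $I-BA$, and $I-AB$ are nonnegative for large $t$.

Neither half of (b) may be omitted. The matrix $\begin{pmatrix}1&1\\-2&-3\end{pmatrix}$ has $K=\{0\}$ and so satisfies Theorem 2.1, but every nonnegative right subinverse has a zero second column.

**Corollary 3.1:** It can be decided in polynomial time whether a rational matrix has a weak regular splitting.

**Proof:** We use the polynomial solvability of linear programs (see [11]) to test $A$, and likewise $A^T$, for a boundary set. The sets $U$ and $V$ are found from $2n$ linear programs. The cone $K$ has $u^*$ as an interior point relative to the space
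$$L=\{u\mid \operatorname{supp}u\subset U,\ \operatorname{supp}Au\subset V\},$$
and within $L$ it is defined by $(Au)_i\ge0$, $i\in V$, and $u_j\ge0$, $j\in U$. Examine the latter inequalities one at a time, and discard each one that follows from all the others still present. Let $J$ index those retained. We claim that a boundary set exists if and only if $|J|+|V|=\dim L$.

Since $K$ contains no line, the mapping $\Phi$ belonging to $J$ is one-to-one on $L$. If the equality holds, $\Phi$ is an isomorphism and $J$ is a boundary set. Conversely, if some boundary set exists, then $K$ has exactly $\dim L$ facets, and the inequalities $(Au)_i\ge0$ define $|V|$ distinct ones. Every facet is defined by some remaining inequality. Each retained $u_j\ge0$ is irredundant, so it defines a facet which no other remaining inequality defines. The equality follows.

We can now compare the two kinds of splitting for nonsingular matrices.

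**Theorem 3.2:** For nonsingular $A$ the following statements are equivalent.

(a) $A$ has a weak regular splitting.

(b) If $u\ge0$ and $Au\ge0$, then $A^{-1}e_i\ge0$ for all $i\in\operatorname{supp}Au$; and the same holds for $A^T$.

(c) There is a pair (3.1) with $A^{-1}+xy^T\ge0$.

(d) $A$ has a regular splitting $A=M-N$ with $\operatorname{rank}N\le1$.

**Proof:** A boundary set of a nonsingular matrix is empty, so (b) restates Theorem 3.1(c) and is equivalent to (a). Formula (3.3), with $E=0$, shows that (a) implies (c), and clearly (d) implies (a).

Assume (c), and set $\gamma=-y^TAx=w^Tx\ge0$. Since $w^TA^{-1}=-y^T$,
$$0\le(I+xw^T)(A^{-1}+xy^T)=A^{-1}+\gamma\,xy^T .$$
If $\gamma=0$, we may therefore take $N=0$. If $\gamma>0$, choose $t>\max(1,1/\gamma)$. Then $A^{-1}+txy^T$ is nonnegative, and by the Sherman–Morrison formula its inverse is
$$M=A+\frac{t}{t\gamma-1}\,vw^T\ge A .$$

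Outside a set of measure zero the condition takes a very simple form.

**Corollary 3.2:** Suppose $A^{-1}$ exists and has no zero entry. Then $A$ has a regular, or equivalently a weak regular, splitting if and only if either all entries of $A^{-1}$ are positive or there are $x>0$, $y>0$ with $Ax\le0$, $A^Ty\le0$.

**Proof:** Either condition gives Theorem 3.2(c), after scaling $x$ if necessary. Conversely, let (c) hold and let $A^{-1}$ have a negative entry. Then $x\ne0$, so $v\ne0$. If $x_j=0$, the $j$th row of $A^{-1}$ is positive by (c), and $x=-A^{-1}v$ gives the contradiction $x_j<0$. Hence $x>0$, and similarly $y>0$.

## 4. Regular Splittings of Singular Matrices

Our first lemma reduces the singular case to the nonsingular one, at the price of a combinatorial choice.

**Lemma 4.1:** Let $A=M-N$ be a regular splitting, and let $\det(A+sN)$ vanish to order $k\ge0$ at $s=0$. Then there is a partial permutation matrix $E$ with at most $k$ ones such that, for all small $\varepsilon>0$, the matrix $A+\varepsilon E$ is nonsingular and has the regular splitting $M-(N-\varepsilon E)$.

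**Proof:** Let $T$ have independent variables at the positive positions of $N$ and zeros elsewhere. The polynomial $\det(A+T)$ is not zero, and the substitution $T=sN$ shows that it has a monomial of degree at most $k$. Choose a monomial of least degree $l$, with coefficient $c\ne0$. It is a product of distinct variables which occupy the pattern of a partial permutation matrix $E$. No other monomial involves only these variables, so $\det(A+\varepsilon E)=c\varepsilon^l$. Also $\varepsilon E\le N$ for small $\varepsilon$.

**Lemma 4.2:** The existence of a regular splitting is a problem in NP.

**Proof:** We may assume that the entries of $A$ are integers of modulus at most $\alpha$. Let $E$ be a partial permutation matrix. Each minor of $A+\varepsilon E$ is a polynomial in $\varepsilon$ with integer coefficients whose moduli sum to at most $n!(\alpha+1)^n$. Its sign is therefore constant for
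$$0<\varepsilon\le\varepsilon_0=\frac{1}{2\,n!\,(\alpha+1)^n}. \tag{4.1}$$

Now condition (b) of Theorem 3.2 depends only on the signs of the minors of the matrix concerned. Indeed, it need only be checked on the extreme rays of $K$. Such a ray is determined by $n-1$ independent equations $u_j=0$ or $(Au)_i=0$. By Cramer's rule, the components of $u$ and $Au$ are then minors, apart from fixed signs and a common factor. The entries of the inverse are quotients of minors.

If $A$ has a regular splitting, Lemma 4.1 thus gives an $E$ for which $A+\varepsilon_0E$ is nonsingular and has a weak regular splitting. Conversely, for any such $E$, Theorem 3.2 gives an $M\ge A+\varepsilon_0E\ge A$ with $M^{-1}\ge0$. The certificate $E$ can be checked in polynomial time by Corollary 3.1.

The next lemma is a form of the remark which ends Section 2 of [8].

**Lemma 4.3:** Let $M^{-1}\ge0$. Then a nonnegative column or row of $M$ has exactly one nonzero entry, and deletion of the row and column through that entry leaves a matrix with a nonnegative inverse.

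**Proof:** If $Me_j\ge0$, then $M^{-1}(Me_j)=e_j$ shows that $M^{-1}e_i$ is a multiple of $e_j$ for each $i\in\operatorname{supp}Me_j$. There can be only one such $i$. After permutations, $M$ is then block triangular, and the inverse of the remaining block is a submatrix of $M^{-1}$. For rows we transpose.

We now consider matrices
$$A=\begin{pmatrix}I&-P&0\\0&D&-Q\\0&0&I\end{pmatrix},\qquad D=\operatorname{diag}(0,-1,\dots,-1), \tag{4.2}$$
where the middle block is indexed by $0,1,\dots,m$. They are upper triangular and have nullity one. We make the following assumptions:

(i) One row of $P$ is $(1,-1,\dots,-1)$.

(ii) $Pe_0\ge0$ and $e_0^TQ=0$.

(iii) There is a $\xi>0$ with $P\xi>0$ and $Q^T\xi>0$.

If $D$ is replaced in (4.2) by a matrix $M_0$ with inverse $B_0$, the resulting matrix has the inverse
$$\begin{pmatrix}I&PB_0&PB_0Q\\0&B_0&B_0Q\\0&0&I\end{pmatrix}. \tag{4.3}$$

**Lemma 4.4:** Under (i)–(iii), the matrix (4.2) has a weak regular splitting. It has a regular splitting if and only if there is an ordering $s_0=0,s_1,\dots,s_m$ of the indices in which the first nonzero entry of each row of $P$, and the last nonzero entry of each column of $Q$, is positive.

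**Proof:** Let $E$ have a single 1, at the position $(0,0)$ of the middle block. Then $C=(A+E)^{-1}$ is given by (4.3) with $B_0=\operatorname{diag}(1,-1,\dots,-1)$, and (ii) shows that $CE\ge0$ and $EC\ge0$. The vectors
$$x=(P\xi,\ \xi,\ 0),\qquad y=(0,\ \xi,\ Q^T\xi)$$
satisfy $Ax=A^Ty=(0,D\xi,0)\le0$, and $xy^T$ is positive on the four blocks where $C$ can be negative. By (3.2), $C+txy^T$ is a nonsingular nonnegative subinverse for large $t$.

Suppose that the ordering exists. Put $s_{m+1}=0$ and
$$M_0=D+\varepsilon\sum_{k=0}^m e_{s_{k+1}}e_{s_k}^T\ge D .$$
Arrange its columns in the order $s_0,\dots,s_m$ and its rows in the order $s_1,\dots,s_{m+1}$. Then $M_0$ is bidiagonal, with $\varepsilon$ on the diagonal and $-1$ above it. Hence for any vectors $p,q$
$$p^TB_0\,q=\sum_{0\le k\le l\le m}p_{s_k}\,q_{s_{l+1}}\,\varepsilon^{k-l-1}.$$
If this sum has any nonzero term, a single term dominates as $\varepsilon\to0$. It is given by the least $k$ with $p_{s_k}\ne0$ and the greatest $l$ with $q_{s_{l+1}}\ne0$. This term is positive when $p$ is a unit vector or a row of $P$, and $q$ is a unit vector or a column of $Q$. Thus (4.3) is nonnegative for small $\varepsilon>0$, and $A$ has a regular splitting.

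Conversely, let $M\ge A$ and $M^{-1}\ge0$. By Lemma 4.3, the columns of the first block of $M$ and the rows of its last block are positive multiples of those of $A$. Hence $M$ is block upper triangular. Its diagonal blocks are $D_1,M_0,D_3$, where $D_1,D_3$ are positive diagonal matrices and $M_0\ge D$, and also $M_{12}\ge-P$, $M_{23}\ge-Q$. The matrices $B_0=M_0^{-1}$, $-D_1^{-1}M_{12}B_0$, and $-B_0M_{23}D_3^{-1}$ are blocks of $M^{-1}$. Therefore
$$B_0\ge0,\qquad PB_0\ge-M_{12}B_0\ge0,\qquad B_0Q\ge-B_0M_{23}\ge0. \tag{4.4}$$

Only the entries $(s,s)$, $s\ge1$, of $M_0$ can be negative. Thus column $s_0=0$ has just one nonzero entry, say in row $s_1$. Delete this row and column. If $s_1\ne0$, what remains of column $s_1$ is nonnegative, and by Lemma 4.3 it has just one nonzero entry, say in row $s_2$. Continuing, we obtain distinct indices $s_0,\dots,s_r$ and finally $s_{r+1}=0$.

Let $S=\{s_0,\dots,s_r\}$, and suppose its complement $T$ is not empty. Then $M_0[T,S]=0$ and $M_0[S,T]\ge0$, so
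$$0\le B_0[S,T]=-B_0[S,S]\,M_0[S,T]\,B_0[T,T]\le0 .$$
A column of $B_0$ with index in $T$ is then nonnegative and nonzero, and vanishes at index $0$. Its product with the row in (i) is negative, contrary to (4.4). Hence $r=m$.

With rows and columns arranged as before, $M_0$ is now upper triangular with a positive diagonal, and so is its inverse. The first nonzero entry of a row of $P$ therefore has the sign of the first nonzero entry of that row of $PB_0$, which is positive by (4.4). The same argument applies to the last nonzero entries of the columns of $Q$ and $B_0Q$; since $e_0^TQ=0$, it is immaterial whether $0$ is placed first or last. This completes the proof.

For example, let $P$ have the rows $(1,-1,-1)$ and $(0,1,-1)$, let $Q=(0,1,-1)^T$, and take $\xi=(4,2,1)^T$. Then $P$ requires that 1 precede 2, and $Q$ requires the opposite. Hence
$$A=\begin{pmatrix}
1&0&-1&1&1&0\\
0&1&0&-1&1&0\\
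0&0&0&0&0&0\\
0&0&0&-1&0&-1\\
0&0&0&0&-1&1\\
0&0&0&0&0&1
\end{pmatrix}$$
has a weak regular splitting but no regular splitting.

**Theorem 4.1:** It is NP-complete to decide whether a rational square matrix has a regular splitting. This remains true for upper triangular matrices of nullity one, with entries $0,\pm1$, which have a weak regular splitting.

**Proof:** By Lemma 4.2 only hardness remains to be shown. In the betweenness problem we are given triples $(a,c,b)$ of distinct elements of $\{1,\dots,m\}$, and we ask for a linear order in which each $c$ lies between the corresponding $a$ and $b$. This problem is NP-complete (Opatrny [7]).

For each triple, use the vector $e_a+e_b-e_c$ both as a row of $P$ and as a column of $Q$, and add to $P$ the row in (i). Then (ii) holds, and (iii) holds with $\xi=(m+1,1,\dots,1)^T$. The condition of Lemma 4.4 says that in each triple $c$ comes neither first nor last.

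## 5. Stable Splittings

We call a weak regular splitting *stable* if the powers of $H=M^{-1}N$ are bounded. This is the case of interest for singular linear systems. If it holds and $0<\omega<1$, the powers of $(1-\omega)I+\omega H$ converge, and
$$z_{k+1}=z_k-\omega M^{-1}(Az_k-b)$$
converges to a solution for every consistent $b$ and every $z_0$.

We first show that stability depends on $A$ alone. For nonsingular matrices this is contained in [8, Lemma 2.3]. For related results on singular matrices, and on M-matrices in particular, see [6], [10], [12].

**Theorem 5.1:** Let $A$ have a weak regular splitting. If $y^TAx=0$ for every pair (3.1), then all weak regular splittings of $A$ are stable. Otherwise none is.

**Proof:** Take any weak regular splitting and set $B=M^{-1}$, $H=I-BA$, $\tilde H=I-AB$. The last two matrices are nonnegative and similar.

Suppose the splitting is stable, and let $x,y$ satisfy (3.1). Then $Hx\ge x$ and $\tilde H^Ty\ge y$, so $H^kx$ and $(\tilde H^T)^ky$ increase to limits with
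$$\bar x\ge x,\qquad \bar y\ge y,\qquad A\bar x=0,\qquad A^T\bar y=0. \tag{5.1}$$
Since $y^TA\le0$, we obtain $0\ge y^TAx\ge y^TA\bar x=0$.

Conversely, suppose $y^TAx=0$ for a Tucker pair. Then $x$ and $w$ have disjoint supports, so every index outside $U$ lies in $V'$. Partition the indices into $U$ and its complement. From $H^ku^*\le u^*$ we see that $H_{21}=0$ and that the powers of $H_{11}$ are bounded.

Choose $\tilde u\ge0$ such that $\tilde u^TA$ is nonnegative with support $V'$. Then $\tilde u^T\tilde H^k$ decreases to a left null vector of $A$, and hence
$$\tilde u^TAH^k=\tilde u^T\tilde H^kA\to0 .$$
Thus the rows of $H^k$ in $V'$ tend to zero. In particular $H_{22}^k\to0$, so $\sum_k H_{22}^k$ converges. The remaining block of $H^k$, namely $\sum_{l<k}H_{11}^lH_{12}H_{22}^{k-1-l}$, is therefore bounded as well.

The matrices of Lemma 4.4 with $m\ge1$ have $y^TAx=\xi^TD\xi<0$, so their splittings are not stable. In the stable case, small nullity makes the problem easy.

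**Theorem 5.2:** Let $A$ have nullity $d$ and a stable weak regular splitting.

(a) $A$ has a regular splitting if and only if there is a partial permutation matrix $E$ with exactly $d$ ones such that $A+\varepsilon E$ has a nonnegative inverse for all small $\varepsilon>0$. For fixed $d$ and rational $A$ this can be decided in polynomial time.

(b) If $d\le1$, then $A$ has a regular splitting.

**Proof:** The condition in (a) is clearly sufficient. Let $A=M-N$ be a regular splitting. By Theorem 5.1 it is stable, so the eigenvalue 1 of $H$ has algebraic multiplicity $d$. Hence
$$\det(A+sN)=\det M\,\det\bigl(I-(1-s)H\bigr)$$
vanishes to order $d$ at $s=0$. The matrix $E$ of Lemma 4.1 then has at most $d$ ones, and by consideration of rank it has exactly $d$.

For small $\varepsilon>0$, the matrix $H_\varepsilon=M^{-1}(N-\varepsilon E)$ satisfies $0\le H_\varepsilon\le H$ and does not have the eigenvalue 1. By the Perron–Frobenius theorem, $\rho(H_\varepsilon)<1$. Thus
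$$(A+\varepsilon E)^{-1}=(I-H_\varepsilon)^{-1}M^{-1}\ge0 .$$
There are at most $n^{2d}$ candidates for $E$. After scaling $A$ to be integral, each can be tested at the value $\varepsilon_0$ of (4.1).

For (b), the case $d=0$ is contained in Theorem 3.2. Let $d=1$, so that $E=e_ie_j^T$ in (3.3). By (5.1), the matrix $(A+E)^{-1}+t\bar x\bar y^T$ is nonnegative for large $t$. Set $\tau=\bar x_j\bar y_i\ge0$. We have $(A+E)\bar x=\bar x_je_i$ and $\bar y^T(A+E)=\bar y_ie_j^T$, so by the Sherman–Morrison formula its inverse is
$$A+E-\frac{t\tau}{1+t\tau}E=A+\frac{1}{1+t\tau}E\ge A .$$

## 6. Application to Semidefinite Matrices

We show in this section that the restrictions on $d$ in Theorem 5.2 are needed: part (b) fails for $d=2$, and for unrestricted $d$ the problem in (a) is NP-complete.

Let the indices be partitioned into classes $\Gamma_1,\dots,\Gamma_d$, with indicator vectors $X_1,\dots,X_d$. Let $A$ be a symmetric matrix whose null space is spanned by these vectors; in particular, $Ae=0$. The orthogonal projection $\Pi$ onto the null space is nonnegative. For large $t$,
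$$B=(A+\Pi)^{-1}+tee^T$$
is nonsingular and nonnegative, and $I-BA=I-AB=\Pi$. Thus *every such $A$ has a stable weak regular splitting*.

Fix a matrix $G$ with $AGA=A$. We call a pair $(j_0,i_0)\in\Gamma_a\times\Gamma_b$ *compatible* if
$$(e_j-e_{j_0})^TG\,(e_i-e_{i_0})\ge0\qquad\text{for all } j\in\Gamma_a,\ i\in\Gamma_b. \tag{6.1}$$

**Lemma 6.1:** $A$ has a regular splitting if and only if there are a permutation $\sigma$ of $1,\dots,d$ and indices $j_a,i_a\in\Gamma_a$, $a=1,\dots,d$, such that $(j_a,i_b)$ is compatible whenever $b\ne\sigma(a)$.

**Proof:** Let $E$ be a partial permutation matrix with $d$ ones. If $A+\varepsilon E$ is nonsingular, then $EX_a\ne0$ and $X_a^TE\ne0$ for every $a$. Hence $E=\sum_a e_{i_{\sigma(a)}}e_{j_a}^T$ for some permutation $\sigma$ and some $j_a,i_a\in\Gamma_a$.

For any $E$ of this form, set
$$R=I-\sum_aX_ae_{j_a}^T,\qquad S=I-\sum_be_{i_b}X_b^T,\qquad W=\sum_aX_aX_{\sigma(a)}^T .$$
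Then $AR=A$, $ER=0$, $AW=0$, and $EW=I-S$. The columns of $S$ are orthogonal to all $X_b$, so they lie in the range of $A$, and $AGS=S$. It follows that
$$(A+\varepsilon E)^{-1}=RGS+\varepsilon^{-1}W .$$
For $j\in\Gamma_a$ and $i\in\Gamma_b$, the $(j,i)$ entry of $RGS$ is $(e_j-e_{j_a})^TG(e_i-e_{i_b})$. That of $W$ is 1 if $b=\sigma(a)$ and 0 otherwise. The result now follows from Theorem 5.2(a).

As an example with $d=2$, let $L=3I-ee^T$ be of order 3, and set
$$A=\begin{pmatrix}0&-L\\-L&L\end{pmatrix},\qquad G=-\frac13\begin{pmatrix}I&I\\I&0\end{pmatrix}.$$
Since $L^2=3L$, we have $AGA=A$. A block $-\frac13I$ of $G$ contains no compatible pair. To see this, let $j$ and $i$ occupy the same position within their classes, different from the positions of $j_0$ and $i_0$; then the left side of (6.1) is at most $-\frac13$. Both blocks in the first row of $G$ are of this kind, so $A$ has no regular splitting.

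**Theorem 6.1:** The existence of a regular splitting is NP-complete for rational symmetric positive semidefinite matrices which have zero row sums and a stable weak regular splitting.

**Proof:** By Lemma 4.2 it suffices to give a reduction from the 3-colorability of a simple graph, which is NP-complete (see [3]). Vertices of degree at most two can be removed successively without affecting the answer, so we assume that all degrees are at least three.

To each edge $a$ we assign a class $\Gamma_a$ consisting of the six proper colorings of its two endpoints, in the cyclic order
$$(1,2),\ (1,3),\ (2,3),\ (2,1),\ (3,1),\ (3,2).$$
Set $G=G_1+G_2+I$, where the terms are as follows.

- The $(j,i)$ entry of $G_1$ is the number of vertices to which $j$ and $i$ both assign a color, and the same one. This is the Gram matrix of the indicator vectors of sets of vertex-color pairs.
- $G_2$ is block diagonal, each block being the circulant with first row $(4,2,-2,-4,-2,2)$. This circulant is the Gram matrix of the vertices of a regular hexagon of radius 2.

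Hence $G$ is positive definite. With $X=(X_1,\dots,X_d)$, define
$$A=G^{-1}-G^{-1}X(X^TG^{-1}X)^{-1}X^TG^{-1}.$$
This matrix is computable in polynomial time. Moreover, $G^{1/2}AG^{1/2}$ is the orthogonal projection whose null space is the range of $G^{-1/2}X$. Therefore $A$ is symmetric positive semidefinite, its null space is the range of $X$, and $AGA=A$. It remains to find the compatible pairs.

No pair within a single class is compatible. If $j_0\ne i_0$, take $j=i_0$ and $i=j_0$ in (6.1) and use the definiteness of $G$. If $j_0=i_0$, take for $j$ and $i$ its two neighbors in the cyclic order. The contributions of $G_1$, $G_2$, and $I$ to the left side of (6.1) are then
$$0-1-1+2=0,\qquad -2-2-2+4=-2,\qquad 1,$$
with sum $-1$. Thus $\sigma$ in Lemma 6.1 must be the identity.

If $a$ and $b$ are disjoint edges, the corresponding block of $G$ is zero and all pairs are compatible. Suppose they are distinct and share a vertex, and let $j,j_0,i,i_0$ give it the colors $\alpha,\alpha_0,\beta,\beta_0$. The left side of (6.1) is then the inner product
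$$(e_\alpha-e_{\alpha_0})^T(e_\beta-e_{\beta_0})$$
in $R^3$. It is always nonnegative if $\alpha_0=\beta_0$. Otherwise it equals $-2$ for $\alpha=\beta_0$, $\beta=\alpha_0$. Hence a pair is compatible exactly when its members agree at the shared vertex.

A proper 3-coloring of the graph now satisfies Lemma 6.1, with $j_a=i_a$ its restriction to the edge $a$. Conversely, let $j_a,i_a$ be as in that lemma, and let two edges $a,b$ meet at a vertex. There is a third edge $c$ at that vertex, and both $j_a$ and $j_b$ agree there with $i_c$. The colorings $j_a$ therefore fit together to form a proper 3-coloring of the graph. This completes the proof.
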